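\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Reachable targets of polynomial ensembles\\ of linear systems with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real analytic ensembles of linear systems with two or more parameters are never uniformly ensemble controllable. We ask which targets a parameter-independent input can still reach. We treat polynomial systems and targets over semialgebraic parameter sets, under an irreducibility condition that is generic for two or more parameters. Every approximately reachable target is shown to satisfy an exact rational identity with no pole in the interior of the filled spectrum. Together with a Hautus test at poles on the boundary this is also sufficient, provided the eigenvalues near those poles are semisimple with bounded eigenprojections. If there is no rational identity, $m$ inputs leave an error of at least $c\delta^m$ on small balls of radius $\delta$ about almost every parameter. For one real uncertainty block without fixed eigenvalues, we express the radius of robust open loop controllability through zeros and pseudospectra. For strongly connected networks with independently uncertain positive weights, synchronization in prescribed time needs at least as many inputs as there are nodes feeding uncertain links.
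\end{abstract}

\section{Introduction}

Ensemble control looks for one open loop input that performs a task for all values of some unknown parameters. Examples are pulse design for spin systems \cite{LK} and input shaping for flexible structures \cite{SS}. Models seldom have just one unknown parameter. A network, for instance, has one for each uncertain link.

The linear theory has concentrated on uniform ensemble controllability, which asks that \emph{every} continuous family of terminal states be approximately reachable. Sufficient conditions for one parameter were given in \cite{HS}. Sch\"onlein and Helmke \cite{SH} showed that a real analytic ensemble with this property has at most two parameters. They also synchronized a ring of oscillators with one common uncertain gain, and they asked for conditions in terms of pseudospectra. Two parameters were later excluded by Dirr and Sch\"onlein \cite{DS} for single-input systems, and by Chen \cite{Chen} for real analytic systems with any number of inputs. These theorems say that some targets are out of reach. They do not decide a given target, and applications need only a few, such as the constant ones. Insensitivity to first order in the parameters is characterized in \cite{ELP}. We know of no earlier test for uniform reachability of a given target with arbitrarily many parameters.

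In this paper we give such a test for polynomial data and semialgebraic parameter sets, under a generic irreducibility condition (I). A target $f$ has a denominator $q_f(z)$, defined by pure algebra. If $q_f=0$, then $f$ is not reachable, and $m$ inputs reduce the error near a generic parameter to order $m$ at best (Theorem~\ref{thm:order}). If $q_f\ne0$, reachability depends on where its zeros lie relative to the spectrum of the ensemble with its holes filled in (Theorem~\ref{thm:main}). The test is necessary and sufficient unless a zero on the boundary of that set is a point near which the eigenvectors degenerate. For steering between constant states under one real uncertainty block without fixed eigenvalues, we deduce an exact pseudospectral formula for the tolerable uncertainty (Theorem~\ref{thm:radius}). Finally, we treat the synchronization problem of \cite{SH} for strongly connected networks whose links vary independently.

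Several ingredients are classical. The use of an eigenvalue as a complex coordinate appears in \cite{Chen}. Bounded point evaluations and peak functions are standard in complex approximation \cite{Gam}. Hiding an uncertainty by nulling the signal that drives it is an old idea of geometric control, see e.g.\ \cite{Bha}. The main new point is a converse: under (I), approximate reachability forces an exact algebraic cancellation.

\section{Algebraic conditions for uniform reachability}

We study the ensembles
\begin{equation}\label{eq:sys}
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t)
\qquad\text{and}\qquad
x_{t+1}(\theta)=A(\theta)x_t(\theta)+B(\theta)u_t .
\end{equation}
Here $A\in\R[\theta]^{n\times n}$ and $B=(b_1,\dots,b_m)\in\R[\theta]^{n\times m}$ are polynomial in $\theta=(\theta_1,\dots,\theta_d)$. The parameter set $\PP\subset\R^d$ is nonempty, compact, semialgebraic and equal to the closure of its interior. Put $\|x\|=\sup_{\theta\in\PP}|x(\theta)|$, and let $\varphi(T,\theta,u)$ be the solution starting at zero. A target $f\in\R[\theta]^n$ is \emph{uniformly reachable} if for each $\e>0$ there are $T$ and $u$ with $\|\varphi(T,\cdot,u)-f\|<\e$.

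We regard $\C[\theta]^n\subset C(\PP,\C^n)$ as a $\C[z]$-module on which $z$ acts as $A$, and put
\[
\cR=\Big\{\sum_{j=1}^m p_j(A)b_j \;\Big|\; p_j\in\C[z]\Big\}.
\]
For both systems in \eqref{eq:sys}, $f$ is uniformly reachable if and only if $f\in\overline{\cR}$. In continuous time any fixed $T>0$ can be used, since a bounded functional annihilates all $e^{At}b_j$, $0\le t\le T$, exactly when it annihilates $\cR$; cf.\ \cite{Tri} and \cite[Theorem~1]{SH}.

The \emph{denominator} $q_f$ of $f$ is the monic or zero generator of the ideal
\[
\{q\in\C[z]\mid q(A)f\in\cR\}.
\]
Thus $q_f\neq0$ means that, formally, $f=\sum_j (p_j/q_f)(A)\,b_j$. The denominator does not depend on $\PP$.

Write $\det(zI-A(\theta))=\chi_0(z)\chi(z,\theta)$, where the monic polynomial $\chi_0$ collects all factors that do not involve $\theta$. Our structural assumption is the following.
\begin{enumerate}
\item[(I)] For all but finitely many $\zeta\in\C$, the polynomial $\chi(\zeta,\cdot)$ is nonconstant and irreducible in $\C[\theta]$.
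\end{enumerate}
For $d=1$ this forces $\chi$ to be affine in $\theta$. For several parameters it is the typical case.

\begin{proposition}
Let $d\ge2$ and $k\ge1$. Among the matrices $A$ of degree at most $k$, those violating (I) lie in a proper algebraic subset.
\end{proposition}

\begin{proof}
The irreducible polynomials of degree exactly $nk$ form a Zariski open subset of the complex polynomials of degree at most $nk$. If $\det(\zeta I-A)$ belongs to it for $\zeta=0$, it therefore does so for all but finitely many $\zeta$. Hence one example with $\det A$ in this set suffices. Let $A$ be $\theta_1^kI$ minus the cyclic shift with weights $\theta_2^k,\dots,\theta_2^k,\theta_2^k+1$. Then $\det A=\theta_1^{nk}-\theta_2^{k(n-1)}(\theta_2^k+1)$ is irreducible by Eisenstein's criterion.
\end{proof}

Assume (I) and fix $f$. The module $\cN=\cR+\C[A]f$ has $m+1$ generators. It is therefore the direct sum of a torsion module $\cT$ of finite dimension over $\C$ and a free module with a basis $g_1,\dots,g_r$, where $r\le m+1$. Each $x\in\cN$ has a unique representation
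\begin{equation}\label{eq:coord}
x=t_x+\sum_{i=1}^r\phi_{x,i}(A)g_i,\qquad t_x\in\cT,\quad \phi_x\in\C[z]^r .
\end{equation}
Our aim is to estimate $\phi_x$ by $\|x\|$. Statements about $\phi_x$ are void if $r=0$.

By (I), $\chi$ is irreducible in $\C[z,\theta]$. Let $V\subset\C^{1+d}$ be its zero set and $V_\zeta=\{\theta\in\C^d\mid\chi(\zeta,\theta)=0\}$. Put
\[
\Gamma(z,\theta)=\adj(zI-A(\theta)),\qquad F=\Gamma\cdot(g_1,\dots,g_r).
\]
On $V$ we have $\Gamma p(A)=p(z)\Gamma$ for every $p\in\C[z]$. As $V$ is irreducible and $z$ is not constant on it, $\Gamma t=0$ on $V$ for $t\in\cT$. Therefore
\begin{equation}\label{eq:onV}
\Gamma(z,\theta)x(\theta)=F(z,\theta)\phi_x(z)\qquad\text{for }(z,\theta)\in V,\ x\in\cN .
\end{equation}
The next lemma solves this equation for $\phi_x$.

\begin{lemma}\label{lem:alg}
Assume (I).
\begin{enumerate}
\item[(a)] For all $\zeta$ outside a finite exceptional set, $\chi(\zeta,\cdot)$ is irreducible and no nonzero $v\in\C^r$ satisfies $F(\zeta,\cdot)v=0$ on $V_\zeta$.
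\item[(b)] There are a nonzero $D\in\R[\theta]$, divisible by the discriminant of $\chi$ in $z$, and $r\times n$ matrices $a_\beta$ over $\C[z,\theta,1/D]$ such that
\begin{equation}\label{eq:diff}
\phi_x(z)=\sum_{|\beta|\le m}a_\beta(z,\theta)\,\partial^\beta x(\theta)
\end{equation}
for all $x\in\cN$ and all $(z,\theta)\in V$ with $D(\theta)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose such a $v$ exists for infinitely many $\zeta$ with $\chi(\zeta,\cdot)$ irreducible. By the Nullstellensatz, $F(\zeta,\cdot)v=\chi(\zeta,\cdot)s$ with $s\in\C[\theta]^n$ of degree at most $\deg_\theta F$. This is a finite homogeneous linear system for $(v,s)$ whose coefficients are polynomial in $\zeta$. It has a nonzero solution for infinitely many $\zeta$, hence a nonzero solution over $\C[z]$. Thus $Fv(z)=0$ on $V$ for some nonzero $v\in\C[z]^r$.

Put $x=\sum_i v_i(A)g_i$, so that $\Gamma x=0$ on $V$. For generic $\theta$ each root $\lambda$ of $\chi(\cdot,\theta)$ is a simple eigenvalue of $A(\theta)$, and $\Gamma(\lambda,\theta)$ is a nonzero multiple of its eigenprojection. Hence $\chi_0(A)x=0$. This contradicts the freeness of $g_1,\dots,g_r$.

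(b) Let $\partial_k=\partial/\partial\theta_k$. The vector fields $(\partial_l\chi)\partial_k-(\partial_k\chi)\partial_l$ annihilate $\chi$ and $z$, so they act on the function field $\C(V)$. Let $W_j\subset\C(V)^{1\times r}$ be the span of the rows of all $XF$, where $X$ is a product of at most $j$ of these fields. By (a), $W_0\neq0$. By the Leibniz rule the increasing sequence $(W_j)$ is constant as soon as two consecutive terms agree.

Suppose $\dim W_{r-1}<r$. Then all $W_j$ have dimension less than $r$, so the rows of all $XF$ have rank less than $r$ at every point of $V$. Take a non-exceptional $\zeta$ and a point of $V_\zeta$ with $\nabla_\theta\chi\ne0$. At this point all $XF$ have a common null vector $v\ne0$. Near this point the fields span the tangent spaces of $V_\zeta$, so the restriction of $Fv$ to $V_\zeta$ vanishes there to infinite order. Since $V_\zeta$ is irreducible, it vanishes identically, contrary to (a).

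Hence $\sum_X C_X\,XF=I_r$ for suitable matrices $C_X$ over $\C(V)$, with products $X$ of length at most $r-1\le m$. Since $\C(V)=\C(\theta)[z]/(\chi)$, the $C_X$ have a common denominator $D$ of the required kind. Applying $\sum_XC_XX$ to \eqref{eq:onV} gives \eqref{eq:diff}.
\end{proof}

A target without a rational identity can now be kept at a definite distance from the reachable states, whatever the size and duration of the input.

\begin{theorem}\label{thm:order}
Assume (I) and $q_f=0$. For every $\theta^0\in\R^d$ outside a proper algebraic subset there are $c,\delta_0>0$ such that
\[
\sup_{|\theta-\theta^0|\le\delta}|\varphi(T,\theta,u)-f(\theta)|\ \ge\ c\,\delta^m
\]
for all $0<\delta\le\delta_0$ and all $T$ and $u$. In particular, $f$ is not uniformly reachable.
\end{theorem}

\begin{proof}
Since $q_f=0$, the map $p(A)f+y\mapsto p$, $y\in\cR$, is a well-defined homomorphism $\cN\to\C[z]$. It vanishes on $\cT$. Hence there is a polynomial row $\kappa$ with
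\begin{equation}\label{eq:kappa}
p(z)=\kappa(z)\phi_x(z)\qquad\text{for all }x\in p(A)f+\cR .
\end{equation}
Let $D(\theta^0)\ne0$ and let $\lambda(\theta)$ be an analytic root of $\chi$ near $\theta^0$. By \eqref{eq:diff}, every $x\in f+\cR$ satisfies
\[
1=\sum_{|\beta|\le m}\kappa(\lambda(\theta))\,a_\beta(\lambda(\theta),\theta)\,\partial^\beta x(\theta)
\]
near $\theta^0$. Multiply by $\delta^{-d}\psi((\theta-\theta^0)/\delta)$, where $\psi$ is a smooth function of integral one supported in the unit ball, and integrate by parts. This gives $1\le C\delta^{-m}\sup_{|\theta-\theta^0|\le\delta}|x(\theta)|$, with $C$ independent of $x$ and $\delta$. The inequality passes to uniform limits, and thus to $x=f-\varphi(T,\cdot,u)$.
\end{proof}

\begin{remark}
The exponent is optimal. For $A=\theta_1$, $B=(1,\theta_2,\dots,\theta_2^{m-1})$ and $f=\theta_2^m$, condition (I) holds, $q_f=0$, and $f-(\theta_2-\theta_2^0)^m\in\cR$.
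\end{remark}

\section{Spectral characterization of uniform reachability}

Let $K=\bigcup_{\theta\in\PP}\sigma(A(\theta))$. The \emph{filled spectrum} $\Kh$ is the union of $K$ and the bounded components of $\C\setminus K$. It is compact and semialgebraic, and $\partial\Kh\subset K$. Let $K_*\subset K$ be the set of roots of $\chi(\cdot,\theta)$, $\theta\in\PP$, so that $K\setminus K_*$ is finite. We use cell decomposition, Hardt triviality, triangulation and curve selection for semialgebraic sets, see \cite{BCR}.

Two estimates are needed. The first holds on most of the spectrum, and the second carries it into the holes.

\begin{lemma}\label{lem:U}
Assume (I). There are a dense semialgebraic subset $U$ of $K_*$ and a semialgebraic function $C\colon U\to[0,\infty)$ with $|\phi_x(\zeta)|\le C(\zeta)\|x\|$ for all $\zeta\in U$ and $x\in\cN$.
\end{lemma}

\begin{proof}
There are finitely many open semialgebraic sets $O\subset\PP\cap\{D\ne0\}$, with dense union in $\PP$, on which the roots of $\chi$ are analytic semialgebraic functions $\lambda\colon O\to\C$. No root is constant on an open set, since $\chi$ has no factor $z-c$. After subdividing, we may assume that each pair $(O,\lambda)$ is of one of the two types below. For the second type we use that a semialgebraic local diffeomorphism has finite fibres, and so is injective on the pieces of a finite semialgebraic partition.

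\emph{Type 1: the differential of $\lambda$ has real rank one on $O$.} Let $\zeta\in\lambda(O)$ be non-exceptional. The level set $\lambda^{-1}(\zeta)\subset V_\zeta\cap\R^d$ has dimension $d-1$. The real points of a proper subvariety of $V_\zeta$ have dimension at most $d-2$, so the level set is Zariski dense in $V_\zeta$. By Lemma~\ref{lem:alg}(a), the semialgebraic function
\[
c(\zeta)=\min_{|v|=1}\ \sup_{\theta\in\lambda^{-1}(\zeta)}|F(\zeta,\theta)v|
\]
is positive at $\zeta$. By \eqref{eq:onV}, $|\phi_x(\zeta)|\le c(\zeta)^{-1}\max_{K\times\PP}|\Gamma|\,\|x\|$.

\emph{Type 2: $\lambda$ and $d-2$ of the coordinates of $\theta$ map $O$ diffeomorphically onto an open set $O'\subset\C\times\R^{d-2}$.} In the coordinates $y=(\zeta,\eta)\in O'$, identity \eqref{eq:diff} reads
\[
\phi_x(\zeta)=\sum_{|\beta|\le m}\tilde a_\beta(y)\,\partial_y^\beta x
\]
with smooth semialgebraic $\tilde a_\beta$. The left side is harmonic in $y$. It therefore equals its average against a rescaled radial bump function on the ball about $y$ of radius $\rho(y)=\min\{1,\frac12\dist(y,\partial O')\}$. Integration by parts gives
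\[
|\phi_x(\zeta)|\le C_0\,\rho(y)^{-m}\max\big\{|\partial^\gamma\tilde a_\beta(y')| : |\beta|,|\gamma|\le m,\ |y'-y|\le\rho(y)\big\}\,\|x\| .
\]
The factor in front of $\|x\|$ is semialgebraic in $y$. Its infimum over $\eta$ is semialgebraic in $\zeta\in\lambda(O)$.

Let $U$ be the union of the sets $\lambda(O)$ without the exceptional points, and let $C$ be the least of the bounds obtained. The roots depend continuously on $\theta$ and are nowhere locally constant, so $U$ is dense in $K_*$.
\end{proof}

\begin{lemma}\label{lem:hull}
Assume (I) and let $\alpha\in\inte\Kh$. There are a disc about $\alpha$ and a constant $C_\alpha$ such that $|\phi_x|\le C_\alpha\|x\|$ on this disc for all $x\in\cN$.
\end{lemma}

\begin{proof}
Triangulate $\Kh$ semialgebraically so that $U$, $\partial\Kh$ and $\{\alpha\}$ are unions of open simplices. Let $Q_0$ be the union of the closed triangles. It contains $\inte\Kh$, so $\partial Q_0\subset\partial\Kh\subset K$.

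Let $e$ be an open edge in $\partial Q_0$. It is a face of exactly one open triangle $\tau$, and $e\cup\tau$ is open in $\Kh$. Since $e$ meets $K_*=\overline U$, we have $e\subset U$ or $\tau\subset U$. If $e\not\subset U$, remove from $Q_0$ the edge $e$ and the open subtriangle of $\tau$ spanned by $e$ and the barycentre. Doing this for all such edges leaves a compact semialgebraic set $Q$. The vertex $\alpha$ is still an interior point of $Q$, and $\partial Q\setminus U$ is finite.

As $\partial Q$ is one-dimensional, there is a finite set $S\supset\partial Q\setminus U$ such that $C$ is continuous on $\partial Q\setminus S$. Put $s(z)=\prod_{a\in S}(z-a)$. By the {\L}ojasiewicz inequality \cite[Section~2.6]{BCR}, $|s|^kC$ is bounded on $\partial Q\setminus S$ for some $k\geq1$. Thus $|s^k\phi_x|\le C_1\|x\|$ on $\partial Q$, and by the maximum principle on $Q$. Divide by $|s|^k$ on a small circle about $\alpha$ that avoids $S$, and apply the maximum principle again.
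\end{proof}

Call $\alpha\in\C$ \emph{regular} if there is $\rho>0$ such that the eigenvalues of $A(\theta)$ in $|z-\alpha|<\rho$ are semisimple, with eigenprojections bounded uniformly in $\theta\in\PP$. This holds if $\alpha$ is not a multiple eigenvalue of any $A(\theta)$, $\theta\in\PP$. It holds for every $\alpha$ if these matrices are normal. We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (I). If $f\in\R[\theta]^n$ is uniformly reachable, then:
\begin{enumerate}
\item[(R1)] $q_f\neq0$.
\item[(R2)] $q_f$ has no zero in $\inte\Kh$.
\item[(R3)] For each zero $\alpha\in\partial\Kh$ of $q_f$ there is $v\in\C^m$ such that
\[
f(\theta)-B(\theta)v\in\operatorname{im}(\alpha I-A(\theta))\qquad\text{for all }\theta\in\PP .
\]
\end{enumerate}
Conversely, if (R1)--(R3) hold and the zeros of $q_f$ on $\partial\Kh$ are regular, then $f$ is uniformly reachable.
\end{theorem}

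\begin{proof}
Let $\Pi_\lambda(\theta)$ be the spectral projection of $A(\theta)$ at $\lambda$, which is zero if $\lambda$ is not an eigenvalue.

\emph{Necessity.} Theorem~\ref{thm:order} gives (R1). Suppose that $q_f(\alpha)=0$ with $\alpha\in\inte\Kh$. Then $\ell(p(A)f+y)=p(\alpha)$, $y\in\cR$, defines a linear functional on $\cN$ with $\ell(Ax)=\alpha\ell(x)$. Let $t_x^\alpha$ be the component of $t_x$ in the generalized eigenspace of $A|_{\cT}$ at $\alpha$. By \eqref{eq:coord},
\begin{align*}
\ell(x)&=\ell(t_x^\alpha)+\sum_i\phi_{x,i}(\alpha)\,\ell(g_i),\\
t_x^\alpha(\theta)&=\Pi_\alpha(\theta)x(\theta)-\sum_i\phi_{x,i}(A(\theta))\,\Pi_\alpha(\theta)g_i(\theta).
\end{align*}
The last sum depends only on the first $n$ Taylor coefficients of $\phi_x$ at $\alpha$. Lemma~\ref{lem:hull} therefore gives $|t^\alpha_x(\theta)|\le C_\theta\|x\|$ for each $\theta\in\PP$. An element of the finite-dimensional space $\cT$ is determined by its values at a fixed finite subset of $\PP$. Hence $\ell$ is bounded. Since $\ell=1$ on $f+\cR$, we get $f\notin\overline\cR$. This proves (R2).

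Now let $\sum_jp_{k,j}(A)b_j\to f$. For $\theta\in\PP$ and a left eigenvector $w$ of $A(\theta)$ at $\alpha$ we have $wB(\theta)p_k(\alpha)\to wf(\theta)$. The functions $(\theta,w)\mapsto wB(\theta)v$, $v\in\C^m$, form a finite-dimensional space, which is closed under pointwise limits. So one vector $v$ satisfies $w(f(\theta)-B(\theta)v)=0$ for all such pairs. This is (R3).

\emph{Sufficiency.} By (R1), $\overline\cR$ has finite codimension in the $A$-invariant space $Y=\overline\cR+\cN$. Suppose $f\notin\overline\cR$. A left eigenvector of $A$ on $Y/\overline\cR$ gives a bounded functional $\ell\ne0$ on $Y$ that vanishes on $\cR$ and satisfies $\ell(Ax)=\alpha\ell(x)$. Then $\ell(f)\neq0$ and $q_f(\alpha)=0$. We shall find $g\in f+\cR$ and polynomials $h_k$ with
\begin{equation}\label{eq:weak}
h_k(\alpha)\to1,\qquad h_k(A)g\to0\ \text{ weakly in } C(\PP,\C^n).
\end{equation}
This contradicts $\ell(h_k(A)g)=h_k(\alpha)\ell(f)$.

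If $\alpha\notin\Kh$, take $g=f$. By Runge's theorem we can choose $h_k$ with $h_k(\alpha)\to1$ and $h_k\to0$ uniformly on a neighbourhood of $\Kh$.

Otherwise $\alpha\in\partial\Kh$ by (R2). Take $g=f-Bv$ as in (R3), and $\rho$ as in the definition of regularity. By curve selection there is a path from $\alpha$ to $\infty$ that meets $\Kh$ only at its starting point. Let $W$ be a compact neighbourhood of $K\cap\{|z-\alpha|\ge\rho/2\}$ that misses this path, and let $L$ be $K\cup W$ with its holes filled in. Then $\C\setminus L$ is connected and $\alpha\in\partial L$. Every boundary point of such a set is a peak point \cite{Gam}: there is a uniform limit $h$ of polynomials on $L$ with $h(\alpha)=1$ and $|h|<1$ on $L\setminus\{\alpha\}$. Choose polynomials $h_k$ with $|h_k-h^k|<1/k$ on $L$.

Fix $\theta^0\in\PP$, and choose $\rho'\in(\rho/2,\rho)$ such that the circle $|z-\alpha|=\rho'$ misses $\sigma(A(\theta^0))$. For $\theta\in\PP$ near $\theta^0$,
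\[
h_k(A(\theta))=\sum_{|\lambda-\alpha|<\rho'}h_k(\lambda)\Pi_\lambda(\theta)+\frac1{2\pi i}\oint h_k(z)(zI-A(\theta))^{-1}\,dz ,
\]
where the integral runs over small circles in $W$ about the remaining eigenvalues of $A(\theta^0)$. By regularity and compactness, $h_k(A(\theta))$ is bounded uniformly in $k$ and $\theta$. It converges pointwise to $\Pi_\alpha(\theta)$, and $\Pi_\alpha(\theta)g(\theta)=0$ by (R3) and semisimplicity. Bounded pointwise convergence in $C(\PP,\C^n)$ implies weak convergence, so \eqref{eq:weak} holds.
\end{proof}

\begin{remark}
Regularity cannot be dropped. Let $\PP=\{0\le\theta_1\le1,\ \theta_1^6/8\le\theta_2\le\theta_1^6/4\}$ and
\[
A=\begin{pmatrix}0&-\theta_2\\1&\theta_1^3\end{pmatrix},\qquad f=\begin{pmatrix}\theta_1\\0\end{pmatrix},\qquad B=Af .
\]
Then (I) holds, $q_f=z$ and $K\subset\R$. Condition (R3) holds with $v=0$, because $A(\theta)$ is singular only at $\theta=0$. Each $x\in f+\cR$ equals $p(A)f$ with $p(0)=1$. On the curve $\theta_2=\theta_1^6/4$ we have $x=\theta_1(p(\lambda)-\lambda p'(\lambda),\,p'(\lambda))^\top$, where $\lambda=\theta_1^3/2$. Hence $|p(\frac12)|\le\frac32\|x\|$, and $|p'(\lambda)|\le(2\lambda)^{-1/3}\|x\|$ on $(0,\frac12]$. Integration gives $\|x\|\ge\frac49$, so $f$ is not uniformly reachable.
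\end{remark}

\section{Ensembles with structured uncertainty}

From now on time is continuous. We turn to the standard uncertainty model of robust control,
\begin{equation}\label{eq:struct}
A_\Delta=A+G\Delta H,\qquad B_\Delta=B+G\Delta E,\qquad \Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_s).
\end{equation}
The real matrices $A,B,G,H,E$ are now constant. The parameters are all the entries of the real rectangular blocks $\Delta_k$, and $\Delta$ ranges over a set $\PP$ as before.

The ensemble is \emph{robustly controllable} if, in a given time $T>0$, every $x_0\in\R^n$ can be steered arbitrarily close to every $x_1\in\R^n$, uniformly in $\Delta\in\PP$, by an input independent of $\Delta$. The space $\overline\cR$ is invariant under $e^{\pm A_\Delta T}$. So the property means that $\overline\cR$ contains the constant unit vectors $e_1,\dots,e_n$, and it does not depend on $T$.

Partition $M(z)=H(zI-A)^{-1}G$ into blocks $M_{kl}$ according to $\Delta$, and draw an edge $l\to k$ if $M_{kl}\not\equiv0$. We assume that the uncertainties interact:
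\begin{enumerate}
\item[(C)] For all $k,l\in\{1,\dots,s\}$ there is a walk of positive length from $l$ to $k$.
\end{enumerate}
For $s=1$ this just says $M\not\equiv0$. Define the set of \emph{zeros}
\[
Z=\Big\{\alpha\in\C\ \Big|\ \rank\begin{pmatrix}\alpha I-A&-B\\H&E\end{pmatrix}<n+\rank\begin{pmatrix}H&E\end{pmatrix}\Big\}.
\]
Let $R(z)$ be the restriction of $(zI-A,\,-B)$ to $\ker(H,\,E)$, written in a constant basis. Then $\alpha\in Z$ if and only if $\rank R(\alpha)<n$. Equivalently, there are rows $w\ne0$ and $\eta$ with
\begin{equation}\label{eq:zero}
w(\alpha I-A)=\eta H,\qquad wB+\eta E=0 .
\end{equation}
The set $Z$ is finite or equal to $\C$. It is unchanged if $(A,B)$ is replaced by some $(A_\Delta,B_\Delta)$.

\begin{lemma}\label{lem:struct}
Under (C) the ensemble \eqref{eq:struct} satisfies (I), and $Z$ is the union of the zero sets of $q_{e_1},\dots,q_{e_n}$.
\end{lemma}

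\begin{proof}
Fix $\zeta\notin\sigma(A)$ at which no nonzero block $M_{kl}$ vanishes. This excludes finitely many points. Write $M=M(\zeta)$.

\emph{Step 1.} For a row $a\neq0$ and a column $b\ne0$, the function $a(I-\Delta M)^{-1}\Delta b$ of $\Delta$ is not identically zero. To see this, take a shortest path $k_1\to\dots\to k_t$, $t\ge1$, with $b_{k_1}\ne0$ and $a_{k_t}\ne0$. Set the blocks of $\Delta$ off this path to zero. By minimality, the Taylor term of degree $t$ is
\[
a_{k_t}\Delta_{k_t}M_{k_tk_{t-1}}\cdots M_{k_2k_1}\Delta_{k_1}b_{k_1}.
\]
It is nonzero because the blocks are full and independent.

Put $S=(I-M\Delta)^{-1}=I+M(I-\Delta M)^{-1}\Delta$. If row $j$ of $M$ is nonzero and $b\ne0$, it follows that $(Sb)_j$ is not constant. In particular, $(SM)_{ji}\not\equiv0$ if row $j$ and column $i$ of $M$ are nonzero. The converse holds since $SM=M(I-\Delta M)^{-1}$. Call a parameter $\Delta_{ij}$ with this property \emph{active}. By (C), active parameters exist.

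\emph{Step 2.} The polynomial $\chi(\zeta,\cdot)$ is a nonzero constant multiple of $\omega=\det(I-M\Delta)$, and
\[
\frac{\partial\log\omega}{\partial\Delta_{ij}}=-(SM)_{ji},\qquad
\frac{\partial^2\log\omega}{\partial\Delta_{ij}\,\partial\Delta_{i'j'}}=-(SM)_{ji'}(SM)_{j'i}.
\]
So $\omega$ involves exactly the active parameters, and no mixed derivative of $\log\omega$ in two of them vanishes identically. As $\omega$ is affine in each parameter, two nonconstant factors would involve disjoint sets of parameters. Such a derivative would then vanish. This proves (I).

\emph{Step 3.} Let $x\in\C^n$ and $q\in\C[z]$. We claim that $q(A_\Delta)x\in\cR$ if and only if there are polynomial vectors $\xi(z),p(z)$ with
\begin{equation}\label{eq:null}
(zI-A)\xi-Bp=qx,\qquad H\xi+Ep=0 .
\end{equation}
By division with remainder, the identity $q(A_\Delta)x+\sum_jp_j(A_\Delta)B_\Delta e_j=0$ holds exactly when
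\[
\xi_\Delta(z)=(zI-A_\Delta)^{-1}\big(q(z)x+B_\Delta p(z)\big)
\]
is a polynomial in $(z,\Delta)$. If \eqref{eq:null} holds, then $\xi_\Delta=\xi$ is one.

Conversely, let $\xi_\Delta$ be polynomial and put $y_\Delta=H\xi_\Delta+Ep$. From $(zI-A)\xi_\Delta=qx+Bp+G\Delta y_\Delta$ we get $y_\Delta(\zeta)=Sy_0(\zeta)$. Suppose $y_0(\zeta)\ne0$, and let $\Delta_{ij}$ be active. By Step~1, the $j$th entry of $y_\Delta(\zeta)$ is a nonzero polynomial in $\Delta$. By the Sherman--Morrison formula, adding $t$ to $\Delta_{ij}$ divides this entry by $1-t(SM)_{ji}$. For generic $\Delta$ the result is not polynomial in $t$, a contradiction. Hence $y_0$ vanishes at all but finitely many $\zeta$, and \eqref{eq:null} holds with $\xi=\xi_0$.

Thus $q(A_\Delta)x\in\cR$ if and only if $qx$ lies in the $\C[z]$-span of the columns of $R$. If $\alpha\notin Z$, an $n\times n$ minor of $R$ that is nonzero at $\alpha$ serves as $q$ for every $x$. If $wR(\alpha)=0$ and $we_i\ne0$, then $q_{e_i}(\alpha)=0$.
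\end{proof}

Applying Theorem~\ref{thm:main} to $e_1,\dots,e_n$ now proves the following criterion.

\begin{theorem}\label{thm:struct}
Assume (C).
\begin{enumerate}
\item[(a)] If $Z\cap\Kh=\emptyset$, the ensemble \eqref{eq:struct} is robustly controllable.
\item[(b)] If $Z=\C$ or $Z\cap\inte\Kh\ne\emptyset$, it is not. In particular, $m\ge\rank(H,\,E)$ is necessary.
\item[(c)] In the remaining case, suppose the points of $Z\cap\partial\Kh$ are regular. Then it is robustly controllable if and only if $e_1,\dots,e_n$ satisfy (R3).
\end{enumerate}
\end{theorem}

For a single block we can locate the exact threshold without any regularity assumption. Let $s=1$ and $\PP_\delta=\{|\Delta|\le\delta\}$, with the spectral norm. The spectrum of the ensemble is the real structured pseudospectrum
\[
K_\delta=\{z\mid\tau(z)\le\delta\},\qquad \tau(z)=\inf\{|\Delta| : z\in\sigma(A+G\Delta H)\},
\]
see \cite{HP}. For $z\notin\sigma(A)$, the formula of Qiu et al.\ \cite{Qiu} computes $\tau(z)$ from $M(z)$. The threshold is the height of the lowest mountain pass of $\tau$ between a zero and infinity.

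\begin{theorem}\label{thm:radius}
Let $s=1$, and assume that no number is an eigenvalue of $A_\Delta$ for all $\Delta$. Put
\[
\delta^*=\inf_{\alpha\in Z}\ \sup_{\gamma}\ \inf_{z\in\gamma}\ \tau(z)\ \in[0,\infty],
\]
where $\gamma$ runs over the paths from $\alpha$ to $\infty$. The ensemble \eqref{eq:struct} is robustly controllable on $\PP_\delta$ for $0<\delta<\delta^*$, and it is not for $\delta>\delta^*$.
\end{theorem}

\begin{proof}
The assumption implies $M\not\equiv0$, so (C) holds. A point lies outside $\Kh_\delta$ exactly when some path joins it to $\infty$ without meeting $K_\delta$. For $\delta<\delta^*$ we can thus apply Theorem~\ref{thm:struct}(a).

Let $\delta>\delta_1>\delta^*$. There is $\alpha\in Z\cap\Kh_{\delta_1}$. If $\alpha\notin K_{\delta_1}$, then $\alpha\in\inte\Kh_\delta$ and Theorem~\ref{thm:struct}(b) applies. So let $\alpha\in\sigma(A_{\Delta_0})$ with $|\Delta_0|<\delta$. Arbitrarily close to $\Delta_0$ there are matrices $\Delta$ with $\alpha\notin\sigma(A_\Delta)$. Take one as the new origin, and pass to a ball about it that lies in $\PP_\delta$ and has $\Delta_0$ in its interior. Thus we may assume $\alpha\notin\sigma(A)$.

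Put $M=M(\alpha)$. Call a complex row $\xi$ \emph{admissible} if $\xi M\Delta=\xi$ for some real $\Delta$ with $|\Delta|<\delta$. If the admissible rows span the whole space, the ensemble is not robustly controllable. Indeed, write the row $\eta$ in \eqref{eq:zero} as a sum of admissible rows $\xi_k$ with matrices $\Delta^{(k)}$, and put $w_k=\xi_kH(\alpha I-A)^{-1}$. Then
\[
w_kA_{\Delta^{(k)}}=\alpha w_k,\qquad \sum_kw_k=w\neq0,\qquad\sum_kw_kB_{\Delta^{(k)}}=wB+\eta E=0 .
\]
So the functional $x\mapsto\sum_kw_kx(\Delta^{(k)})$ vanishes on $\cR$ but not on the constants.

Since $I-M\Delta_0$ is singular, there is $\xi_0\ne0$ with $\xi_0M\Delta_0=\xi_0$. Suppose the real and imaginary parts of $\xi_0M$ are linearly independent. Then $\Delta\mapsto\xi_0M\Delta$ maps the real matrices onto the complex rows. Hence all rows near $\xi_0$ are admissible, and we are done.

Otherwise we can scale $\xi_0$ so that $a=\xi_0M$ is real. Then $\xi_0=a\Delta_0$ is real too. The vector $v=a^\top/|a|^2$ satisfies $\xi_0Mv=1$ and $|v\xi_0|\le|\Delta_0|<\delta$. There are two cases.

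If $Mv$ is real, every real $\xi$ near $\xi_0$ is admissible, with $\Delta=v\xi/(\xi Mv)$. These rows span the whole space.

If $Mv$ is not real, its real and imaginary parts are independent, because $\xi_0$ takes the values $1$ and $0$ on them. For every $z$ near $\alpha$ there is then a real $\xi$ near $\xi_0$ with $\xi M(z)v=1$, which means $z\in\sigma(A_{v\xi})$. Hence $\alpha\in\inte K_\delta$, and Theorem~\ref{thm:struct}(b) applies.
\end{proof}

As an illustration, consider $\ddot y+\Delta\dot y+y=u$ with $y,u\in\R^k$ and an unknown damping matrix $\Delta\in\R^{k\times k}$. Here $Z=\{0\}$ and $\tau(z)\ge|z+1/z|$, with equality on the unit circle. The positive real axis gives $\delta^*\ge2$. Every path from $0$ to $\infty$ crosses the unit circle, so $\delta^*=2$. For $k=1$ the characteristic polynomials are pairwise coprime, so every finite subensemble is controllable for every $\delta$. The loss of robust controllability beyond $\delta=2$ is therefore invisible to finite samples.

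\section{Networks with independently uncertain couplings}

Following \cite{SH}, consider $N$ copies of a controllable and observable single-input single-output system $(A,b,c)$, coupled as in
\begin{equation}\label{eq:net}
\tfrac{\partial}{\partial t}x(t,\theta)=\mathcal A(\theta)x(t,\theta)+(\mathcal B\otimes b)u(t),\qquad
\mathcal A(\theta)=I\otimes A+\mathcal K(\theta)\otimes bc,
\end{equation}
with $\mathcal B\in\R^{N\times m}$. The entry $k_{ij}$ of $\mathcal K$ is positive if there is a link from node $j$ to node $i$, and zero otherwise. The weights of a nonempty set of links vary independently in nondegenerate compact intervals of $(0,\infty)$. These weights form the parameter $\theta$, and the others are known. Let $J$ be the set of nodes from which an uncertain link starts, and let $\Kh$ be the filled spectrum of $\mathcal A$.

Fix $T>0$. The network is \emph{robustly synchronizable in time $T$} to $x^*\in C(\PP,\R^n)$ if every initial state $x_0\in\R^{nN}$ can be steered in time $T$ arbitrarily close to $\mathbf 1\otimes x^*$, uniformly in $\theta$.

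Put $\pi(z)=\det(zI-A)$ and $\nu(z)=c\adj(zI-A)b$. Define
\[
\mathcal Z=\big\{\alpha\in\C\ \big|\ \rank\big(\,(\pi(\alpha)I-\nu(\alpha)\mathcal K)_{J^c},\ \ \nu(\alpha)\mathcal B\,\big)<N\big\},
\]
where the subscript selects the columns with index outside $J$. These columns contain no uncertain weight.

\begin{theorem}\label{thm:net}
Let the graph be strongly connected.
\begin{enumerate}
\item[(a)] If $\mathcal Z\cap\Kh=\emptyset$, the network \eqref{eq:net} is robustly synchronizable in time $T$ to every constant $x^*$.
\item[(b)] If $\mathcal Z=\C$ or $\mathcal Z\cap\inte\Kh\neq\emptyset$, it is not robustly synchronizable in time $T$ to any continuous $x^*$. This is the case if $m<|J|$, or if a zero of $\nu$ lies in $\inte\Kh$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix one value $\mathcal K_0$ of $\mathcal K$. The network has the form \eqref{eq:struct} with scalar blocks and $E=0$. An uncertain link from $j$ to $i$ contributes the column $e_i\otimes b$ to $G$ and the row $e_j^\top\otimes c$ to $H$. The entries of $M(z)$ are entries of $(\mu I-\mathcal K_0)^{-1}$, evaluated at the nonconstant function $\mu=\pi(z)/\nu(z)$. By strong connectivity all entries of this resolvent are positive for large real $\mu$. So (C) holds.

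By observability, the rows $w'$ with $w'(\alpha I-A)\in\C c$ form a line. It contains $w_*=c\adj(\alpha I-A)$, which satisfies $w_*(\alpha I-A)=\pi(\alpha)c$ and $w_*b=\nu(\alpha)$. Since $\pi$ and $\nu$ are coprime, $w_*\ne0$. Hence a solution of \eqref{eq:zero} for the network has the form $w=\xi\otimes w_*$. The conditions on $\xi$ are that $\xi(\pi(\alpha)I-\nu(\alpha)\mathcal K_0)$ vanishes outside $J$ and that $\nu(\alpha)\xi\mathcal B=0$. Thus $Z=\mathcal Z$.

Part (a) follows from Theorem~\ref{thm:struct}(a). If the network is robustly synchronizable to some $x^*$, then comparing the initial states $x_0$ and $0$ gives $e^{\mathcal AT}x_0\in\overline\cR$. Hence $x_0\in\overline\cR$ for all $x_0$, and (b) follows from Theorem~\ref{thm:struct}(b).
\end{proof}

\begin{remark}\label{rem:free}
In \cite{SH} the time $T$ may depend on the accuracy, so the decay of stable modes can replace control. The obstruction $\mathcal Z=\C$ persists in that setting if $K_*$ meets the open right half plane. Take a unit vector $x_0$ with $q_{x_0}=0$, and a point $\zeta\in U$ with $\operatorname{Re}\zeta>0$. Lemma~\ref{lem:U} and \eqref{eq:kappa} give $|p(\zeta)|\le C\dist(p(\mathcal A)x_0,\cR)$ for all polynomials $p$. Hence $\dist(e^{\mathcal AT}x_0,\cR)\ge1/C$ for all $T>0$. This rules out synchronization from both $0$ and $x_0$.
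\end{remark}

A directed ring of harmonic oscillators with one common uncertain gain is synchronized by a single input in \cite[Proposition~3]{SH}. Independent gains cost one input each.

\begin{proposition}
Consider a directed ring of $N\geq2$ harmonic oscillators, with $\pi=z^2+1$ and $\nu=1$, in which $k\ge1$ links have independently uncertain weights. The least number of inputs for which it can be robustly synchronized in time $T$ to a constant state is $k$.
\end{proposition}

\begin{proof}
Since $|J|=k$, at least $k$ inputs are needed. Place one input at each node of $J$. The principal submatrix of $\mathcal K$ on $J^c$ is nilpotent, so the matrix defining $\mathcal Z$ has determinant $\pm\pi^{N-k}$. Thus $\mathcal Z\subset\{\pm i\}$. The eigenvalues of the network are the points at which $\pi^N$ equals the product of the weights. So $K$ is the preimage under $\pi^N$ of a compact interval in $(0,\infty)$. It does not contain $\pm i$, and it has no holes by the maximum principle for $\operatorname{Im}\pi^N$. Theorem~\ref{thm:net}(a) applies.
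\end{proof}

For $N\ge3$ the ring has parameter-dependent eigenvalues with positive real part. By Remark~\ref{rem:free}, the number $k$ is then optimal for free final time as well.

\section{Conclusions}

Under the generic condition (I), a polynomial target is uniformly reachable only through an exact rational identity whose poles avoid the interior of the filled spectrum. The resulting test is complete when the poles on the boundary are regular. For interacting structured uncertainties, the poles of the constant targets are the zeros of a constant system. With one real block and no fixed eigenvalues, robust controllability is lost once the pseudospectrum reaches or encloses such a zero. For steering between constant states, this gives a pseudospectral condition of the kind sought in \cite{SH}. We have not found a test for non-regular boundary poles, and we have not treated ensembles that violate (I).

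\begin{thebibliography}{99}

\bibitem{Bha} S.~P. Bhattacharyya, Generalized controllability, $(A,B)$-invariant subspaces and parameter invariant control, \emph{SIAM J. Algebraic Discrete Methods} 4 (1983).

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Chen} X.~Chen, Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces, arXiv:2003.04529.

\bibitem{DS} G.~Dirr, M.~Sch\"onlein, Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems, \emph{J. Differential Equations} 283 (2021); arXiv:1810.09117.

\bibitem{ELP} S.~Ervedoza, P.~Lissy, Y.~Privat, Robust control of linear systems under small parameter variations, preprint, 2026.

\bibitem{Gam} T.~W. Gamelin, \emph{Uniform Algebras}, Prentice-Hall, 1969.

\bibitem{HS} U.~Helmke, M.~Sch\"onlein, Uniform ensemble controllability for one-parameter families of time-invariant linear systems, \emph{Systems Control Lett.} 71 (2014).

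\bibitem{HP} D.~Hinrichsen, A.~J. Pritchard, \emph{Mathematical Systems Theory I}, Springer, 2005.

\bibitem{LK} J.-S. Li, N.~Khaneja, Control of inhomogeneous quantum ensembles, \emph{Phys. Rev. A} 73 (2006).

\bibitem{Qiu} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young, J.~C. Doyle, A formula for computation of the real stability radius, \emph{Automatica} 31 (1995).

\bibitem{SH} M.~Sch\"onlein, U.~Helmke, Controllability of ensembles of linear dynamical systems, \emph{Math. Comput. Simulation} 125 (2016); arXiv:1504.06167.

\bibitem{SS} N.~C. Singer, W.~P. Seering, Preshaping command inputs to reduce system vibration, \emph{J. Dyn. Syst. Meas. Control} 112 (1990).

\bibitem{Tri} R.~Triggiani, Controllability and observability in Banach space with bounded operators, \emph{SIAM J. Control} 13 (1975).

\end{thebibliography}

\end{document}
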